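# Sharp Separation and Detection Exponents for VTOL UAVs to Pass a Wide Virtual Tube

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Vertical TakeOff and Landing (VTOL) Unmanned Aerial Vehicle (UAV) with maximum speed $v_{\rm m}$ and velocity gain $l$ can coast a distance $r_{\rm v}=v_{\rm m}/l$. The known filtered-position guarantee for passing a virtual tube needs a separation and a detection radius of order $r_{\rm v}$, even when the distance $r$ that UAVs must keep is much smaller. This paper determines the optimal exponents of both quantities for any number of UAVs. The tube is planar and straight, with half-width at least $r_{\rm v}$. Controllers are deterministic and have exact data and a common clock. Initial velocities are arbitrary, provided they respect the speed limit and coasting would keep each UAV in the tube. With no detection at all, an initial separation $O(r^{1/3}r_{\rm v}^{2/3})$ suffices. If neighbors can exchange their plans, a separation and a detection radius that are both $O_\varepsilon(r^{1/2-\varepsilon}r_{\rm v}^{1/2+\varepsilon})$ suffice. Conversely, a separation of order $\sqrt{rr_{\rm v}}$ is always necessary, and, up to logarithmic factors, a detection radius below $\sqrt{rr_{\rm v}}$ is no better than none.

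**Index Terms.** Distributed control, swarm, UAVs, virtual tube, separation, detection radius.

## I. Introduction

The traffic that an airway can accept depends on how far apart its aircraft must be and how far they must see. Quan, Fu, Li, Wei, Gao and Cai [1] model an airway as a *virtual tube* and give a distributed controller that takes any number of VTOL UAVs through it. They handle inertia through the *filtered position*, the point to which a UAV would coast. To certify a physical distance $r$, they keep filtered positions $r+2r_{\rm v}$ apart, and their detection radius exceeds $2r_{\rm v}$. The first margin was sharpened to $(r^2+4r_{\rm v}^2)^{1/2}$ in [2]. In both cases a disc of radius $r_{\rm v}$ holds only a bounded number of UAVs, however small they are. Later work on curved, trapezoidal and narrow tubes [3]–[5] uses single integrators.

Other guarantees for arbitrarily many vehicles reserve room for each one to stop or to circle [6]–[8]. For arbitrary initial velocities, this again costs a stopping distance or a turning radius. Reachability methods are less conservative, but their guarantees concern small groups [9]. Swerving can also shorten following distances on roads [10]. Against a single obstacle it needs a range of only about $\sqrt{rr_{\rm v}}$ (compare [11]). There are two difficulties in reaching this scale with a swarm.

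- Many UAVs can be aimed at the same place and time, so avoiding one may mean hitting another.
- With a short detection radius, these UAVs cannot see each other at first. By the time they do, it may be too late to spread out.

This paper overcomes both difficulties and proves matching limits. Under Assumptions 1–3 below, and for small $r/r_{\rm v}$, the results are as follows. Here $s$ is the initial separation, $r_{\rm d}$ is the detection radius, $\Lambda=\ln(r_{\rm v}/r)$, and constant factors are omitted.

| Separation $s$ | Radius $r_{\rm d}$ | Safe passing for every swarm | Theorem |
|---|---|---|---|
| $r^{1/3}r_{\rm v}^{2/3}$ | $0$ | possible | 1 |
| $\sqrt{rr_{\rm v}}$ | $r_{\rm v}$ | possible without messages | 2 |
| $r^{1/2-\varepsilon}r_{\rm v}^{1/2+\varepsilon}$ | $r^{1/2-\varepsilon}r_{\rm v}^{1/2+\varepsilon}$ | possible with messages within $r_{\rm d}$ | 3 |
| below $\sqrt{rr_{\rm v}}$ | any | impossible | 4(i) |
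| below $r^{1/3}r_{\rm v}^{2/3}\Lambda^{-2/3}$ | below $\sqrt{rr_{\rm v}/\Lambda}$ | impossible | 4(ii) |

Thus the required separation has only two exponents, and it jumps from one to the other at $r_{\rm d}\approx\sqrt{rr_{\rm v}}$. The three controllers share the following features.

- *Any swarm size.* No constant depends on the number of UAVs, and no IDs are assigned.
- *Saturated second-order model.* The dynamics and the command limit are those of [1].
- *Bounded delay.* A UAV at distance $d$ from the finishing line reaches it within time $d/v_{\rm m}+3/l$.

Several ideas come from other fields. The lattice in Lemma 1 comes from a quaternion division algebra, as in space-time codes with nonvanishing determinant [12]. Theorem 2 combines prioritized planning [13] with the local lemma [14]. Theorem 3 uses the method of conditional probabilities [15], in a manner related to distributed local lemma algorithms [16]. Lemma 5 is related to the incidence estimate for well-spaced straight tubes of Guth, Solomon and Wang [17]. It is proved here directly for curved paths, using their separation of high and low frequencies and the idea of velocity averaging [18].

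Section II formulates the problem, and Section III collects three tools. Sections IV and V design controllers without and with detection. Section VI proves the lower bounds, and Section VII concludes. Two proofs are deferred to Section VIII.

## II. Problem Formulation

### A. UAV Control Model

As in [1], $M$ UAVs move in a horizontal plane according to
$$\dot p_i=v_i,\qquad \dot v_i=-l(v_i-v_{{\rm c},i}),\qquad |v_{{\rm c},i}|\le v_{\rm m},\tag{1}$$
where $v_{{\rm c},i}$ is the velocity command. The filtered position is $\xi_i=p_i+v_i/l$, and $r_{\rm v}=v_{\rm m}/l$.

**Remark 1.** A UAV with gain $l_i\ge l$ and $|v_i(0)|\le v_{\rm m}$ reproduces (1) by commanding $v_i+(l/l_i)(v_{{\rm c},i}-v_i)$, which has norm at most $v_{\rm m}$. The controllers below therefore also apply to unequal gains.

### B. Virtual Tube Passing Problem

The centers of the UAVs must stay in the tube $\{(x,y):|y|\le r_{\rm t}\}$. The finishing line is perpendicular to the tube, ahead of the UAVs in the direction $e_1=(1,0)$. UAVs are not removed after crossing it.

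**Assumption 1.** $0<r\le r_{\rm v}/4$ and $r_{\rm t}\ge r_{\rm v}$.

**Assumption 2.** Initially $|v_i|\le v_{\rm m}$, both $p_i$ and $\xi_i$ lie in the tube, and $|p_i-p_j|\ge s$ for $i\ne j$.

**Assumption 3.** All UAVs run the same deterministic protocol. Each has memory and knows the parameters, the time, and its own exact state in a common frame. It does not know $M$. It can observe exactly, and exchange messages with, only the UAVs currently within distance $r_{\rm d}$. In particular, it moves as it would alone until another UAV first comes within $r_{\rm d}$.

The pair $(s,r_{\rm d})$ is **feasible** if some such protocol achieves the following for every $M$ and every initial state satisfying Assumption 2: all UAVs stay in the tube, all cross the finishing line, and $|p_i(t)-p_j(t)|\ge r$ for all $t\ge0$ and $i\ne j$.

From now on, units are chosen so that $l=v_{\rm m}=r_{\rm v}=1$. The notations $A\lesssim B$ and $A=O(B)$ mean $A\le CB$, and $A\asymp B$ means that $A\lesssim B$ and $B\lesssim A$. Constants are absolute, except that in Sections V-B and V-C they may depend on $\varepsilon$.

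### C. Reduction to Paths in the Plane

Put $\tau=1-e^{-t}$, and let a prime denote $d/d\tau$. An *$a$-path from $(p,v)$* is a planar curve $q(\tau)$ such that $q(0)=p$, $q'(0)=v$, and $q'$ is $a$-Lipschitz.

**Proposition 1.**

(i) Every solution of (1), as a function of $\tau\in[0,1/2]$, is a $4$-path from its initial state.

(ii) Under Assumptions 1 and 2, let $q_i$ be any $\frac15$-paths on $[0,1]$ from the initial states. There are admissible commands, each determined by the current values of $\tau,q_i,q_i',q_i''$, under which the UAVs stay in the tube, $x_i(t)\ge x_i(0)+t-3$, and
$$\tfrac12|q_i(\tau)-q_j(\tau)|\le|p_i(t)-p_j(t)|\le|q_i(\tau)-q_j(\tau)|.$$

*Proof.* See Appendix. $\square$

It therefore suffices to construct $\frac15$-paths that stay $2r$ apart on $[0,1]$. The delay bound then follows, and UAVs whose paths are currently within $r_{\rm d}$ can communicate. If $s\ge2+2r$, the straight paths $p_i+\tau v_i$ already work.

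## III. Preliminaries

### A. A Lattice of Straight Paths

Identify $\mathbb R^2$ with $\mathbb C$ and write $z\times w=\operatorname{Im}(\bar zw)$. For $0<T\le1$ and $\lambda=1/240$, define
$$\mathcal L_T=\Big\{\big(\lambda T^2(\alpha+\sqrt3\beta),\ \mathrm i\lambda T(\alpha-\sqrt3\beta)\big):\alpha,\beta\in\mathbb Z[\mathrm i]\Big\}.$$

**Lemma 1.**

(i) If $(\Delta p,\Delta v)$ is the difference of two distinct points of $\mathcal L_T$, then for every $\tau$,
$$|(\Delta p+\tau\Delta v)\times\Delta v|\ge\lambda^2T^3.\tag{2}$$

(ii) To each $(p,v)$ one can assign $(\hat p,\hat v)\in\mathcal L_T$ with $|\hat p-p|\le2\lambda T^2$, and a $\frac1{10}$-path $\bar q$ from $(p,v)$ such that $\bar q(\tau)=\hat p+\tau\hat v$ for $\tau\ge T$.

*Proof.* (i) The cross product equals $\lambda^2T^3(|\alpha|^2-3|\beta|^2)$ for some Gaussian integers $(\alpha,\beta)\ne(0,0)$. A sum of two integer squares is divisible by $3$ only if both integers are. So $|\alpha|^2=3|\beta|^2$ would force $3\mid\alpha$ and then $3\mid\beta$, giving an infinite descent. Hence $|\alpha|^2-3|\beta|^2$ is a nonzero integer.

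(ii) Write $(p,v)$ in the form defining $\mathcal L_T$ with $\alpha,\beta\in\mathbb C$, and round both numbers to $\mathbb Z[\mathrm i]$. Since $(1+\sqrt3)/\sqrt2<2$, this gives $|\hat p-p|\le2\lambda T^2$ and $|\hat v-v|\le2\lambda T$.

Let $\sigma(x)$ equal $2x^2$ on $[0,\frac12]$, $1-2(1-x)^2$ on $[\frac12,1]$, and $1$ afterwards. Set
$$\bar q(\tau)=p+\tau v+\sigma(\tau/T)\big(\hat p-p+\tau(\hat v-v)\big).\tag{3}$$
Since $|\sigma'|\le2$ and $|\sigma''|\le4$, one has $|\bar q''|\le16\lambda+8\lambda=1/10$. $\square$

### B. A Random Shift

**Lemma 2.** Let $I$ be a closed interval of length $h$, and let $f:I\to\mathbb R^2$ have a $1$-Lipschitz derivative. Let $Z$ be uniform in the disc $|Z|\le ah^2$, where $0<a\le1$. Then for every $\delta>0$,
$$\Pr\Big(\min_I|f-Z|\le\delta\Big)\le\frac{5\delta}{a^2h^2}.$$

*Proof.* One may assume $\delta\le h^2$, so only times with $|f|\le2h^2$ matter. Between the first and last such times, the displacement of $f$ is at most $4h^2$, and $f'$ differs from its mean by at most $h$. This arc therefore has length at most $5h^2$. Its $\delta$-neighborhood has area at most $10h^2\delta+\pi\delta^2$. Divide by $\pi a^2h^4$. $\square$

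### C. A Local Order of Decisions

Whenever a choice is shown to exist below, one such choice is fixed in advance as a function of the data. UAVs with the same data then obtain the same result.

**Lemma 3.** Suppose that, at some instant, each UAV must make a choice. The choice depends on the data of the UAVs within distance $D$, and on the choices of those among them that precede it. There is an order for which every UAV can compute its choice from the data within distance $7D$.

*Proof.* Tile the plane by half-open squares of side $D$, and give them four colors according to the parities of their indices. Order the UAVs by the color of their square, and then lexicographically by initial position.

A predecessor within distance $D$ lies either in the same square or in an adjacent square of smaller color. A chain of dependencies thus visits at most four squares and stays within $4\sqrt2D<6D$ of its start. The UAV can recompute all choices along such chains from the data within $7D$. $\square$

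## IV. Passing without Detection

Each UAV rounds its own initial state to the lattice and follows (3).

**Theorem 1.** Under Assumptions 1–3, $(s,0)$ is feasible whenever $s\ge150\,r^{1/3}$.

*Proof.* Put $T=64r^{1/3}$, so that $s\ge2.2T+2r$. If $T>1$, straight paths work. Otherwise use the paths $\bar q_i$ of Lemma 1. Their speeds are at most $1.1$, so they stay $2r$ apart for $\tau\le T$.

Different UAVs receive different lattice points, because $s>4\lambda T^2$. For $\tau\ge T$, inequality (2) gives
$$|\bar q_i-\bar q_j|\ge\frac{\lambda^2T^3}{2.2}>2r.$$
Proposition 1 completes the proof. $\square$

**Remark 2.** Inequality (2) holds at all times and for all headings. Aircraft of bounded speed that fly distinct lattice lines at constant velocity keep a uniform separation forever.

## V. Passing with Detection

### A. One Observation and No Messages

**Theorem 2.** Under Assumptions 1–3, there is an absolute constant $C$ such that $(s,r_{\rm d})$ is feasible whenever $s\ge C\sqrt r$ and $r_{\rm d}\ge21$. Each UAV observes its neighbors only at $t=0$ and sends no messages.

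*Proof.* One may assume $10r\le s<3$. Two $\frac15$-paths have relative speed at most $2.4$ on $[0,1]$. They cannot come closer than $2r$ before $\tau=s/3$, and they cannot do so at all if they start more than $3$ apart. By Lemma 3 with $D=3$, it suffices to show that one UAV can avoid arbitrary given $\frac15$-paths of its predecessors.

Fix a smooth $\psi$ that equals $1$ on $[1,2]$ and vanishes outside $(\frac12,4)$. Let $h$ range over the numbers $2^{-k}\ge s/6$ with $k\ge1$. The intervals $[h,2h]$ cover $[s/3,1]$. Consider
$$q(\tau)=p+\tau v+\sum_h\psi(\tau/h)Z_h,$$
where the $Z_h$ are independent and uniform in the discs $|Z_h|\le ah^2$. At most three terms are nonzero at a time, so this is a $\frac15$-path for a small absolute constant $a$.

Let $B_h$ be the event that $q$ comes closer than $2r$ to a predecessor during $[h,2h]$. Only predecessors starting within $6h$ matter, and there are $O(h^2/s^2)$ of them. Condition on all vectors except $Z_h$ and apply Lemma 2 to each of these predecessors. This gives
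$$\Pr(B_h)\lesssim\frac{h^2}{s^2}\cdot\frac r{h^2}=\frac r{s^2}.$$
Thus $\Pr(B_h)\le1/16$ if $C$ is large.

The local lemma [14] says that finitely many events can all be avoided if each has probability at most $1/(4d)$ and is independent of the family of all but at most $d$ of the others. The event $B_h$ depends only on $Z_{h/2},Z_h,Z_{2h}$, so the lemma applies with $d=4$. $\square$

### B. Controller Design for a Short Detection Radius

Two UAVs with relative speed $u$ are within distance $R$ for a time of about $R/u$ before they meet. UAVs with similar velocities therefore have a long time in which to cooperate. The controller uses that time to ensure that no straight path passes close to many of them. A faster UAV that arrives later then has few threats to avoid.

#### 1) Scales and paths

Fix $0<\varepsilon<1/2$ and put
$$m=\lceil3/\varepsilon\rceil,\qquad R=r^{1/2-\varepsilon},\qquad K=R^{-1/(2m)},\qquad \ell=9\ln(1/R).$$
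For $0\le k\le m$, let $h_k=RK^k$, so that $h_0=R$ and $h_m=\sqrt R$. Assume that $s\ge10R$ and that $r$ is sufficiently small in terms of $\varepsilon$. In particular, $K\ge4$. The *windows of level $k$* are the intervals $I_{k,n}=[nh_k,(n+1)h_k]$, $n\ge0$.

Let $\bar q_j$ be the path (3) with $T=h_m$. Fix a smooth $\varphi$ that equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. UAV $j$ follows
$$q_j(\tau)=\bar q_j(\tau)+\sum_{k=0}^m\sum_{n\ge2}\varphi(\tau/h_k-n)Z_{j,k,n},\qquad|Z_{j,k,n}|\le ah_k^2.\tag{4}$$
For the analysis, the construction is continued for all $\tau\ge0$.

Let $q_j^k$ be (4) with the levels below $k$ omitted, so that $q_j^0=q_j$ and $q_j^{m+1}=\bar q_j$. Choose $a=a(m)$ small enough that, for all values of the vectors, the following hold:

- every $q_j^k$ is a $\frac15$-path of speed at most $2$;
- the sum at level $k$ has norm at most $h_k^2$, and its derivative has norm at most $h_k$.

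Summing over levels gives
$$|q_j-q_j^{k+1}|\le2h_k^2,\qquad|(q_j-q_j^{k+1})'|\le2h_k.\tag{5}$$

The vector $Z_{j,k,n}$ is chosen at time $(n-2)h_k$. It affects only $I_{k,n-1}$, $I_{k,n}$ and $I_{k,n+1}$, which end within $4h_k$ of that time. The coarser path $q_j^{k+1}$ is already known on these windows, because an unchosen vector of a higher level has no effect for at least $h_{k+1}\ge4h_k$. At each decision time, every UAV broadcasts its initial state and its chosen vectors within distance $r_{\rm d}$.

#### 2) Events and risks

A *line* is an affine map $\gamma(\tau)$ of speed at most $2$. A path $q$ *passes within $\delta$ of $\gamma$ during $I$* if $|q(\tau)-\gamma(\tau)|<\delta$ for some $\tau\in I$.

A *test line* for $I_{k,n}$ is a line whose velocity and whose position at time $nh_k$ both lie in the square grid of spacing $R^2$. Rounding coordinates toward zero shows that every line is within $2R^2$ of some test line throughout the window.

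For $n\ge2$, define two kinds of events.

- At level $k\ge1$, for a test line $\gamma$, the event $E_j(k,n,\gamma)$ is that $q_j^k$ passes within $14h_{k-1}^2$ of $\gamma$ during $I_{k,n}$.
- At level $0$, for $i\ne j$, the event $F_{ij}(n)$ is that $|q_i-q_j|<2r$ at some time in $I_{0,n}$.

Given the coarser paths, the first event depends on at most three vectors and the second on at most six. The *risk* of an event is its probability when the unchosen ones among these vectors are independent and uniform in their discs. Once all of them are chosen, the risk is $1$ if the event occurs and $0$ otherwise.

Before any of them is chosen, apply Lemma 2 to $Z_{j,k,n}$, conditioning on the others. This gives
$$\operatorname{risk}E_j(k,n,\gamma)\lesssim K^{-2},\qquad\operatorname{risk}F_{ij}(n)\lesssim r/R^2.\tag{6}$$

#### 3) Rule at level $k\ge1$

A *$k$-box* is the product of a square of side $R$ in position and a square of side $R/h_k$ in velocity. Fix a tiling of $\mathbb R^4$ by $k$-boxes. At time $(n-2)h_k$, the UAVs whose states $(q_j,q_j')$ lie in one tile form a *cell*.

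The members of a cell are within $2R$ of each other. They jointly choose their vectors $Z_{j,k,n}$ so that, for each affected window and each of its test lines,
$$\sum_{j\in\text{cell}}(\text{new risk of }E_j)\le2\sum_{j\in\text{cell}}(\text{old risk of }E_j)+\ell.\tag{7}$$

To see that such a choice exists, choose the vectors independently and uniformly. The new risks $Y_j\in[0,1]$ are independent, and their means are the old risks. If $\mu$ is the sum of these means, then $\mathbb E\exp(\sum Y_j)\le e^{2\mu}$. So (7) fails with probability at most $e^{-\ell}=R^9$. The cell can approach only $O(R^{-8})$ test lines in these windows, and a union bound finishes the argument.

#### 4) Rule at level 0

At time $(n-2)R$, the UAVs choose $Z_{i,0,n}$ in the order of Lemma 3. Let $D_i$ be the number of events $F_{ij}(n')$ with $|n'-n|\le1$ that have positive risk at the turn of UAV $i$. It chooses a value that multiplies each of these risks by at most $2D_i$ and leaves zero risks equal to zero. By Markov's inequality, a uniform choice does this with probability at least $1/2$.

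Only UAVs currently within $16R+2r\le17R$ can take part in these events. By Lemma 3, all the rules can be carried out with $r_{\rm d}=120R$.

### C. Safety Analysis

The rules can always be executed, so they define paths $q_j$. For these paths, let $N_k$ be the largest number of UAVs that satisfy both of the following conditions:

- their states at the start of a window of level $k$ lie in one $k$-box;
- they pass within $10h_k^2$ of one line during that window.

The maximum is taken over all windows, boxes and lines.

**Lemma 4.** $N_0\lesssim K^2\ell$.

*Proof.* Call a set of UAVs a *$k$-cluster* at a given time if its positions have diameter $O(R)$ and its velocities have diameter $O(R/h_k)$. Clusters have four properties, each used only a bounded number of times in succession.

1. A $k$-cluster remains one, with larger constants, at all times within $O(h_k)$. This holds because accelerations are bounded and $h_k^2\le R$.
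2. It is covered by $O(1)$ tiles of level $k$.
3. At a decision time of level $k$, the union of the cells that meet it is again a $k$-cluster.
4. A $k$-cluster at a time $\tau\le2h_k$ has $O(1)$ members. Indeed, it is a $k$-cluster at time $0$, and $s\ge R$.

*The top level.* Consider the UAVs in an $m$-box at time $\tau_0$, and recall that $T=h_m$ and $T^2=R$. If $\tau_0\le T$, property 4 applies.

Otherwise, by (5), the states $(\hat p_j+\tau_0\hat v_j,\hat v_j)$ have position diameter $O(T^2)$ and velocity diameter $O(T)$. Divide them into $O(1)$ sets with diameters less than $\lambda T^2$ and $\lambda T$, respectively. By (2), each set corresponds to at most one lattice point. Different UAVs have different lattice points because $s>4\lambda T^2$. Hence $N_m\lesssim1$.

*Passing to the next level.* It remains to prove that, for $1\le k\le m$,
$$N_{k-1}\lesssim N_k+K^2\ell.\tag{8}$$
Fix a window of level $k-1$ starting at $\tau_0$, a $(k-1)$-box, and a line. Cover the box by $O(K^2)$ $k$-boxes. It suffices to show that each of them contributes $O(N_k/K^2+\ell)$ UAVs. If $\tau_0\le2h_k$, this follows from property 4.

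Otherwise the window is covered by at most two windows $I_{k,n}$ with $n\ge2$. Fix one of them and one $k$-box. Let $S$ be the set of counted UAVs in that box whose approach to the line occurs in $I_{k,n}$. Let $\gamma$ be a test line within $2R^2$ of the given line on $I_{k,n}$. By (5), the event $E_j=E_j(k,n,\gamma)$ occurs for every $j\in S$. Thus $|S|$ is the sum over $S$ of the final risks.

Go backward through the at most three decision times that affect these events. At each one, enlarge the current set to the union of the cells that meet it, and apply (7) to those cells. By properties 1–3, only $O(1)$ cells occur at each step. The result is a $k$-cluster $S^*$ such that
$$|S|\le8\sum_{j\in S^*}(\text{initial risk of }E_j)+O(\ell).$$

If the initial risk of $E_j$ is positive, then $q_j^{k+1}$ passes within $h_k^2+14h_{k-1}^2$ of $\gamma$ during $I_{k,n}$. By (5), the actual path $q_j$ then passes within $10h_k^2$ of $\gamma$. At time $nh_k$, the set $S^*$ is covered by $O(1)$ $k$-boxes, so only $O(N_k)$ terms of the sum are nonzero. Each is $O(K^{-2})$ by (6).

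This proves (8), and $m$ applications of it prove the lemma. $\square$

**Theorem 3.** Under Assumptions 1–3, for every $0<\varepsilon<1/2$ there is $C_\varepsilon$ such that $(s,r_{\rm d})$ is feasible whenever
$$s\ge C_\varepsilon r^{1/2-\varepsilon}\qquad\text{and}\qquad r_{\rm d}\ge C_\varepsilon r^{1/2-\varepsilon}.$$

*Proof.* First let $r$ be small in terms of $\varepsilon$, take $C_\varepsilon\ge120$, and use the controller above. For $\tau\le2R$, the paths are at least $s-8R\ge2r$ apart.

Suppose that $F_{ij}(n)$ has positive risk at some stage. Then $|q_i^1-q_j^1|<2r+2R^2$ at some time in $I_{0,n}$. At that time $|q_i-q_j|<2r+4R^2\le6R^2$. Hence $q_j$ passes within $10R^2$ of the tangent line to $q_i$ at time $nR$.

For fixed $i$ and $n$, the states at time $nR$ of all such UAVs $j$ lie in $O(1)$ boxes of level $0$. By Lemma 4, every number $D_i$ in the rule at level $0$ is therefore $O(K^2\ell)$.

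The risk of $F_{ij}(n)$ changes at most six times. By (6), its final value is at most a constant times
$$\frac r{R^2}(K^2\ell)^6=rR^{-2-6/m}\ell^6\le r^\varepsilon\ell^6.$$
The last step uses $(\frac12-\varepsilon)(2+2\varepsilon)\le1-\varepsilon$. For small $r$ the final risk is less than $1$, so it is $0$. The paths stay $2r$ apart, and Proposition 1 applies.

For the remaining values of $r$, enlarge $C_\varepsilon$ so that $s\ge3$, and use straight paths. $\square$

## VI. Limits of Distributed Control

The second lower bound finds two UAVs whose solitary motions collide and which detect each other too late. It needs the following estimate, which limits how much paths with similar velocities can crowd together. Pairs are ordered and include $i=j$.

**Lemma 5.** Let $0<T\le1/6$, $\eta=100T$ and $H\ge1$. Let $q_1,\dots,q_n$ be $4$-paths on $[0,3T]$ with distinct initial states in $\eta T\mathbb Z^2\times\eta\mathbb Z^2$. Then
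$$\int_T^{2T}\#\Big\{(i,j):|q_i-q_j|\le\frac{\eta T}H,\ |q_i'-q_j'|\le2\eta H\Big\}\,d\tau\lesssim nT\ln(2H).$$

*Proof.* See Appendix. $\square$

**Theorem 4.** Under Assumptions 1–3, the following hold.

(i) If $s<\sqrt r/2$, then $(s,r_{\rm d})$ is infeasible for every $r_{\rm d}$.

(ii) There are absolute constants $c,r_0>0$ such that $(s,r_{\rm d})$ is infeasible whenever $r\le r_0$,
$$s\le\frac{c\,r^{1/3}}{\ln^{2/3}(1/r)}\qquad\text{and}\qquad r_{\rm d}\le\frac{c\,r^{1/2}}{\ln^{1/2}(1/r)}.$$

In both cases, every protocol fails on some swarm of at most two UAVs.

*Proof.* (i) Place two UAVs on the centerline at distance $s$. The rear one has velocity $e_1$ and the front one is at rest. By Proposition 1(i), their distance at $\tau=s$ is at most $4s^2<r$.

(ii) Fix a protocol, and put the origin on the centerline far behind the finishing line. By Proposition 1(i), each initial state determines a $4$-path followed by a UAV that is alone. For a large absolute constant $A$, put
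$$J=\big\lceil A\sqrt{\ln(1/r)}\big\rceil,\qquad T=\tfrac1{70}(r/J)^{1/3},\qquad\eta=100T,$$
$$H=\Big\lfloor\frac1{8J\eta}\Big\rfloor,\qquad u=\eta H,\qquad\rho=\frac{\eta T}H.$$
For small $r$, one has $1\le H\le r^{-1/3}$ and $\frac1{16J}\le u\le\frac1{8J}$. Also $\rho=\eta^2T/u<r/2$.

*Two solitary paths nearly meet.* For each $z\in\{0,\dots,J-1\}^2$, form the *group* of solitary paths with
$$p\in\eta T\mathbb Z^2\cap[0,T]^2,\qquad v\in2uz+\eta\{0,\dots,H-1\}^2.$$
These velocities lie in $[0,\frac14]^2$, so each state satisfies the speed and tube conditions of Assumption 2. Every group has $n\asymp H^2/\eta^2=T^2/\rho^2$ members. Relative speeds within a group are at most $2\eta H$ on $[0,3T]$.

Apply Lemma 5 to each group and add the results. At some time $\tau_*\in[T,2T]$, the number of pairs in a common group at distance at most $\rho$ is $O(J^2n\ln(1/r))$.

At that time all $J^2n$ positions lie in a square of side $O(T)$. Divide it into $O(n)$ sets of diameter at most $\rho$. By the Cauchy–Schwarz inequality, at least a constant times $J^4n$ pairs share a set. None of these constants depends on $A$. If $A$ is large enough, two paths from different groups are therefore within $\rho$ at time $\tau_*$.

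*They start far apart.* Their initial velocities differ by at least $u$. On $[0,3T]$, their relative velocity has a component of at least $u-24T\ge u/2$ in a fixed direction. Their relative position $\Delta q$ thus satisfies
$$|\Delta q(\tau)|\ge\tfrac u2(\tau_*-\tau)-\tfrac r2\qquad(0\le\tau\le\tau_*).\tag{9}$$
For small $r$, this gives $|\Delta q(0)|\ge uT/4\asymp r^{1/3}J^{-4/3}$. Choose $c$ so that the hypotheses imply $s\le uT/4$ and $r_{\rm d}\le u\sqrt r/10$. The two initial states then satisfy Assumption 2.

*They detect each other too late.* Run these two UAVs together. They follow their solitary paths until the first time $\tau_1$ at which they are within $r_{\rm d}$. If this has not happened by $\tau_*$, their distance at $\tau_*$ is less than $r$.

Otherwise, (9) gives $\tau_*-\tau_1\le(2r_{\rm d}+r)/u$. The actual and solitary relative motions agree in position and velocity at $\tau_1$, and each has acceleration at most $8$. At $\tau_*$ they therefore differ by at most
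$$8(\tau_*-\tau_1)^2\le8\Big(\frac{\sqrt r}5+\frac ru\Big)^2<\frac r2$$
for small $r$. The actual distance is again less than $r$. $\square$

In the original units, Theorems 1, 3 and 4 give the following.

**Corollary 1.** Fix $\alpha,\beta>0$, and let $s=r^\alpha r_{\rm v}^{1-\alpha}$ and $r_{\rm d}=r^\beta r_{\rm v}^{1-\beta}$. Under Assumptions 1–3, for all sufficiently small $r/r_{\rm v}$, the pair $(s,r_{\rm d})$ is

- feasible if $\alpha<1/3$, or if $\alpha<1/2$ and $\beta<1/2$;
- infeasible if $\alpha>1/2$, or if $\alpha>1/3$ and $\beta>1/2$.

## VII. Conclusions

For a wide straight tube, the trade-off between initial separation and detection radius has been determined at the level of exponents. With local messages, any number of UAVs need the same separation exponent as two, and a detection radius of that order is enough. Below this radius, the best exponent is attained by a lattice rule that detects nothing. By Theorem 2, the number of UAVs that can be admitted in a disc of radius $r_{\rm v}$ rises from a constant to order $r_{\rm v}/r$.

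These are scaling laws. The constants are large, no simulations or experiments are reported, and no bound is claimed on the cost of computing the choices in Section V. It remains open whether the logarithms in Theorem 4, or the $\varepsilon$ and the messages in Theorem 3, can be removed.

## VIII. Appendix

### A. Proof of Proposition 1

If $p(t)=q(\tau)$, then $\dot p=(1-\tau)q'$ and
$$\ddot p+\dot p=(1-\tau)^2q''.$$
The left side is the velocity command, which proves (i).

For (ii), write $q_i=(x,y)$ and put
$$\theta(\tau)=\Big(1+\frac{\tau^2}{10r_{\rm t}}\Big)^{-1},\qquad\tilde q_i=(x,\theta y).$$
The segment from $p_i(0)$ to $\xi_i(0)$ lies in the tube. Hence $|y|\le r_{\rm t}+\tau^2/10$ and $|\theta y|\le r_{\rm t}$.

One has $\theta(0)=1$, $\theta'(0)=0$ and $\frac{10}{11}\le\theta\le1$. Also $|\theta'|$ and $|\theta''|$ are at most $1/(5r_{\rm t})$. So $\tilde q_i$ has the same initial state as $q_i$, and
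$$|\tilde q_i''|\le\tfrac15+2\cdot\tfrac15\cdot\tfrac65+\tfrac15\cdot\tfrac{11}{10}<1.$$
The command
$$v_{{\rm c},i}=e^{-2t}\tilde q_i''(\tau)+(1-e^{-2t})e_1$$
therefore has norm at most $1$. It produces the motion
$$p_i(t)=\tilde q_i(\tau)+e_1\int_0^t(1-e^{-t'})^2dt'.$$
The last term is parallel to the tube and common to all UAVs. This proves the claims about the tube and the distances. Finally, the integral is at least $t-\frac32$, and the first coordinate of $\tilde q_i$ changes by at most $1.1$. $\square$

### B. Proof of Lemma 5

Let $g(z)=e^{-|z|^2/2}$. For $1\le b\le H$ and each pair $(i,j)$, put
$$X=\frac{b(q_i-q_j)}{\eta T},\qquad V=\frac{q_i'-q_j'}{b\eta},\qquad G=g(X)g(V).$$
Let $\chi$ be the piecewise linear function that vanishes at $0$ and $3T$ and equals $1$ on $[T,2T]$. Define
$$S(b)=\int_0^{3T}\chi\sum_{i,j}G\,d\tau.$$
Every pair counted in the lemma has $G\ge e^{-5/2}$ when $b=H$. It therefore suffices to prove that $S(1)\lesssim nT$ and
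$$b\frac{dS}{db}=\int\chi\sum_{i,j}\Big[(1-|X|^2)G+(|V|^2-1)G\Big]d\tau\le CnT.\tag{10}$$

*Step 1: counting.* A *class* consists of the paths with a given initial velocity. On $[0,3T]$, relative velocities change by at most $24T<\eta/2$. Relative positions within a class change by at most $36T^2<\eta T/2$.

Positions in one class thus stay $\eta T/2$ apart. If the initial velocities of $i$ and $j$ differ by $\eta k$, with $k\in\mathbb Z^2$, then $|V-k/b|\le1/(2b)$. In particular, $|V|\ge1/(2b)$ for different classes. Define
$$w=g(X/b)^{1/2}g(V)^{1/2}\Big(1+\frac1{\max(|V|,1/(2b))}\Big).$$
For fixed $i$, the sum of $g(X/b)^{1/2}$ over $j$ in any one class is $O(1)$. Hence, for an absolute $c>0$,
$$\sum_{i,j}w\lesssim n\sum_{k\in\mathbb Z^2}e^{-c|k|^2/b^2}\Big(1+\frac b{1+|k|}\Big)\lesssim nb^2.\tag{11}$$
Taking $b=1$ gives $S(1)\lesssim nT$.

*Step 2: transport terms.* Let $\mathcal D=V\cdot\nabla_X$. Along a pair of paths, $X'=b^2V/T$ and $|V'|\le1/(bT)$. For a function $\Phi(X,V)$ that is smooth along the pair, integration by parts gives
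$$\Big|\int\chi\,\mathcal D\Phi\,d\tau\Big|\le b^{-2}\int_0^{3T}\big(|\Phi|+b^{-1}|\nabla_V\Phi|\big)d\tau.$$
By (11), the sum of these integrals is $O(nT)$ over any fixed set of pairs on which
$$|\Phi|+b^{-1}|\nabla_V\Phi|\lesssim w.\tag{12}$$

*Step 3: the first term of (10).* For pairs in the same class, $(1-|X|^2)G\le g(X/b)$. Their contribution is at most $CnT$.

For pairs in different classes, take $\Phi_1=(X\cdot V)G/|V|^2$. Then
$$\mathcal D\Phi_1=\Big(1-\frac{(X\cdot V)^2}{|V|^2}\Big)G\ge(1-|X|^2)G.$$
Moreover, $|\Phi_1|\le|X|G/|V|$ and $|\nabla_V\Phi_1|\le|X|G(1+|V|^{-2})$. Since $|V|\ge1/(2b)$, condition (12) holds. These pairs also contribute at most $CnT$.

*Step 4: the second term of (10).* Split
$$g(X)=b^{-2}g(X/b)+\kappa(X).$$
The first part contributes $O(nT)$ by (11). The second has the representation
$$\kappa(X)=\int_{\mathbb R^2}e^{\mathrm i\zeta\cdot X}\nu(\zeta)\,d\zeta,\qquad\nu(\zeta)=\frac{g(\zeta)-g(b\zeta)}{2\pi}\ge0.$$
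Define
$$F(X)=\int\frac\zeta{\mathrm i|\zeta|^2}e^{\mathrm i\zeta\cdot X}\nu(\zeta)\,d\zeta=\frac{g(X/b)-g(X)}{|X|^2}\,X.$$
The two expressions agree because both are smooth radial vector fields with divergence $\kappa$. The second shows that $|F(X)|\le g(X/b)$. Hence $\Phi_2=g(V)\,V\cdot F(X)$ satisfies (12) for all pairs.

Let $V_\perp$ be the component of $V$ perpendicular to $\zeta$. Differentiating under the integral gives
$$(|V|^2-1)g(V)\kappa(X)-\mathcal D\Phi_2=-\int e^{\mathrm i\zeta\cdot X}(1-V_\perp^2)g(V)\,\nu(\zeta)\,d\zeta.$$
For fixed $\zeta$, the function $(1-V_\perp^2)g(V)=-\partial_\perp^2g(V)$ has a nonnegative Fourier transform. The integrand is therefore a positive definite function of $(X,V)$.

Since $(X,V)$ is the difference of the rescaled states of $i$ and $j$, the sum of the integrand over all pairs is nonnegative. The contribution of $\kappa$ is thus at most that of $\mathcal D\Phi_2$, which is $O(nT)$ by Step 2.

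This proves (10). Integrating in $b$ gives $S(H)\lesssim nT\ln(2H)$. $\square$
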